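# The Price of a Missing Layer: Exact Sample Exponents of ReLU Networks on Compositional Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The compositional targets of Tabanelli, Dandi, Pesce and Krzakala pass a Gaussian input of dimension $d$ through three nonlinear stages: $d^\varepsilon$ random Hermite features of degree $k$, a random quadratic form, and a scalar readout. We ask how many samples an ordinary ReLU network needs when it has too few layers to imitate these stages. For networks of unbounded width fitted with a path-norm penalty on $n=d^\alpha$ samples, we compute the limiting test error. The $p$-th Hermite component of the readout is learned exactly at $\alpha=1+p(2k-2+\min\{\varepsilon,1\})$ with two layers, at $\alpha=k+p\varepsilon$ with three, and at $\alpha=k+\varepsilon$ with four or more. The first and last exponents hold for all $0<\varepsilon<k$. The three-layer exponent is proved for $p=1$, and for every $p$ when $\varepsilon\le 1/(4p+4)$.

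## 1 Introduction

Many targets have been constructed on which deep networks beat shallow ones (Eldan and Shamir, 2016; Parkinson et al., 2024; Safran, 2026). Much less is known about the exact size of the advantage on a given model of hierarchical data.

A good test case is the teacher of Tabanelli et al. (2026). They propose a spectral method with one step for each stage of the teacher, and predict that it needs $d^{k+\varepsilon}$ samples. Their shallow baseline is kernel regression, which needs $d^{2kp}$ samples for a readout of degree $p$. These two learners differ in more than depth: one is given the teacher's basis and architecture, while the other learns no features at all. This leaves a first question.

> ***Q1:** What is the sample exponent of a two-layer network that does learn its features?*

The teacher has three nonlinear stages, so a ReLU network needs four layers of weights to imitate it. A three-layer network must fit two of the stages into one hidden layer.

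> ***Q2:** With the learning rule held fixed, what does each missing layer cost?*

We give upper and lower bounds with matching exponents. With two layers missing, each further degree of the readout multiplies the sample size by $d^{2k-2}\min\{d^\varepsilon,d\}$. With one layer missing and $\varepsilon$ small, the factor is only $d^\varepsilon$, the width of the teacher's hidden representation. With no layer missing, the readout does not affect the exponent.

## 2 Setting, Main Results, and Related Work

**Data and target functions.** Fix $k\ge2$, $0<\varepsilon<k$ and $\alpha>1$, and put $r=\lfloor d^\varepsilon\rfloor$ and $n=\lfloor d^\alpha\rfloor$. We observe $y_\mu=f^\star(x_\mu)$ at independent inputs $x_1,\dots,x_n\sim\gamma_d=\mathcal N(0,I_d)$, where
$$
h_i(x)=\langle A_i,H_k(x)\rangle\quad(i\le r),\qquad z(x)=\langle B,H_2(h(x))\rangle,\qquad f^\star=g(z).
$$
Here $H_j$ is the normalized Hermite tensor, so $H_2(h)=(hh^\top-I)/\sqrt2$. We expand $g=\sum_p\nu_p\,\mathrm{he}_p$ in orthonormal Hermite polynomials. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma_d)$. The notation $\tilde O$ hides powers of $\log d$, and "whp" means with probability tending to one.

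**Students.** Let $\sigma(t)=\max\{t,0\}$ and
$$
\mathcal B_1=\{x\mapsto w\cdot x+c:\ |w|^2+c^2\le1\},\qquad
\mathcal B_{L+1}=\overline{\mathrm{conv}}\{\pm\sigma(u):u\in\mathcal B_L\},
$$
with closure under pointwise limits. The norm $\|f\|_{(L)}$ with unit ball $\mathcal B_L$ is the path norm of $L$-layer networks of unbounded width (Neyshabur et al., 2015). Every $f\in\mathcal B_L$ is 1-Lipschitz and has $\|f\|\le1$. Also $\|f\|_{(L+1)}\le2\|f\|_{(L)}$. The student is any minimizer
$$
\hat f_\lambda\in\arg\min_f\ \frac1n\sum_{\mu=1}^n(y_\mu-f(x_\mu))^2+\lambda\|f\|_{(L)},\tag{2.1}
$$
where $\lambda=0$ stands for minimum-norm interpolation. For $L=2$ the penalty is ordinary weight decay.

**Expected performance: heuristic.** A norm of about $\sqrt{n/d}$ suffices to memorize the sample. One therefore expects a component of the target to be learned when it can be represented with a smaller norm. Put
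$$
\beta=2k-2+\min\{\varepsilon,1\}.
$$
One hidden layer computes $h_i$ with squared norm $d^{k-1}$, and computes $\mathrm{he}_p(z)$ with squared norm $d^{p\beta}$. A three-layer network has two natural strategies:

- It can compute $z$ in the first hidden layer and the readout in the second, with squared norm $d^\beta$.
- It can compute $h$ in the first and expand $z^p$ in the second, with squared norm $d^{k-1}r^p$.

A four-layer network pays $d^{k-1}r$ for $z$ and then applies the readout. The main work is to rule out cheaper strategies.

### Summary of Main Results

Let $\alpha_L(p)$ be the exponent that this heuristic gives for the component $\mathrm{he}_p(z)$, $p\ge1$. We prove that (2.1) attains it in all cases.

| Learner | Exponent $\alpha_L(p)$ | Matching lower bound |
|---|---|---|
| Kernel baseline (Mei et al., 2022) | $2kp$ | prior work |
| $L=2$ | $1+p\beta$ | all $p$, $\varepsilon$ |
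| $L=3$ | $\min\{k+p\varepsilon,\ 1+\beta\}$ | $p=1$, or $\varepsilon\le\varepsilon_k(p)$ |
| $L\ge4$ | $k+\varepsilon$ | all $p$, $\varepsilon$ |

Here $\varepsilon_2(p)=1/(p+4)$, and $\varepsilon_k(p)=1/(4p+4)$ for $k\ge3$.

### 2.1 Further Related Work

**Hierarchical Gaussian targets.** Nichani et al. (2023), Wang et al. (2023), Fu et al. (2025) and Dandi et al. (2025) prove guarantees for layer-wise training. Wortsman-Zurich et al. (2026) find sharp thresholds for the spectral method on a power-law version of the present teacher, and Dandi et al. (2026) extend the method to random features. Bruna (2026) bounds the width of shallow approximations to a multiscale teacher through its Hermite tensors. None of these works gives the sample exponent of a trained network that is shallower than its teacher.

**Depth and norm-controlled learning.** The closest work is Parkinson et al. (2024), who separate two from three layers in sample complexity under weight decay. We use their scheme of comparing the student with a cheap interpolant. Ardeshir et al. (2023) prove a sample lower bound for minimum-norm two-layer networks on parities. Safran (2026) proves a depth hierarchy in terms of width, and Ren et al. (2026) separate constant from logarithmic depth. Our contribution is the exact error at each depth on a prescribed teacher. This requires a three-layer lower bound that loses no power of $d$ or $r$.

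**Borrowed tools.** Lemma A.2 is an exact-interpolation version of the memorization theorem of Bubeck et al. (2020). Lemma 4.1 is close to the approximate Stein lemmas of Nichani et al. and Wang et al. Sampling neurons is Maurey's argument (see Barron, 1993). Simplifying a bottom layer by restriction comes from circuit complexity, for example Kane and Williams (2016). Our use of the Brascamp–Lieb inequality is a Gaussian analogue of the read-$k$ tail bound of Gavinsky et al. (2015).

## 3 Learning Curves at Each Depth

The teacher has the same law as in Tabanelli et al. (2026). We allow a wider class of readouts, and in particular we do not require $\nu_1\neq0$.

**Assumption 3.1.** The symmetric tensors $A_1,\dots,A_r$ and the symmetric matrix $B$ are independent of each other and of the inputs. Their entries are independent up to symmetry, with laws $\mathcal N(0,d^{-k})$ and $\mathcal N(0,r^{-2})$ respectively.

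**Assumption 3.2.** The readout $g$ is a fixed continuous function of polynomial growth.

Fix $L\ge2$ and an exponent $\alpha$ different from every $\alpha_L(p)$. Define
$$
\mathcal E_L(\alpha)=\sum_{p\ge1:\ \alpha_L(p)>\alpha}\nu_p^2 .
$$
Below, $o(1)$ tends to zero in probability over the teacher and the sample.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2:*

*(a) For every $L\ge2$ and $\lambda_n=\sqrt{d/n}\,\log^2n$, every minimizer satisfies $\|\hat f_{\lambda_n}-f^\star\|^2\le\mathcal E_L(\alpha)+o(1)$.*

*(b) For $L=2$ and for $L\ge4$, simultaneously over all $\lambda\ge0$ and all minimizers,*
$$
\|\hat f_\lambda-f^\star\|^2\ge\mathcal E_L(\alpha)-o(1).\tag{3.1}
$$

**Theorem 3.2.** *Let $\theta_2=1$, and $\theta_k=1/4$ for $k\ge3$. Under the same assumptions, (3.1) also holds for $L=3$ whenever*
$$
\alpha<\bar\alpha:=k+\max\{\varepsilon,\ \theta_k(1-4\varepsilon)\}.
$$

The proofs are in Appendix A. Since $\mathcal E_3(\alpha)=0$ for $\alpha>1+\beta$, the three-layer curve is determined outside $[\bar\alpha,1+\beta]$. Moreover $k+p\varepsilon\le\bar\alpha$ when $p=1$ or $\varepsilon\le\varepsilon_k(p)$. For a polynomial readout of such a degree $p$, the whole learning curve is therefore determined at every depth.

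**Remark 3.1 (Other learning rules).** The lower bounds hold for any learner whose output has path norm $\tilde O(\sqrt{n/d})$. This includes weight decay on matrices $W_1,\dots,W_L$ applied to the input $(x,1)$. Indeed, $\|f\|_{(L)}\le\prod_\ell\|W_\ell\|_F\le(\sum_\ell\|W_\ell\|_F^2/L)^{L/2}$. Conversely, a two-layer interpolant of norm $R$ can be written at depth $L$ with $\sum_\ell\|W_\ell\|_F^2=O(R^{2/L})$.

**Examples.** The main experiment of Tabanelli et al. has $k=2$, $\varepsilon=1/2$ and $g(z)=z$. The exponent is $4$ for kernels, $3.5$ for two layers, and $2.5$ for every larger depth. One third of the gap between kernels and the spectral prediction is thus closed by feature learning alone.

For $k=2$, $\varepsilon=1/8$ and a cubic readout, the exponent is $12$ for kernels, $7.375$ for two layers, $2.375$ for three, and $2.125$ for four or more.

## 4 Gaussian Equivalence and Correlation Bounds

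For a tensor $S$ of order $j$, write $I_j(S)=\sqrt{j!}\,\langle S,H_j\rangle$. Define
$$
T=\frac1{\sqrt2\,k!}\sum_{i,j}B_{ij}A_i\otimes A_j,\qquad
\Phi_p=\frac{I_{2kp}(T^{\otimes p})}{\sqrt{p!}} .
$$
The first lemma places each component of the readout in a single Hermite degree of the input.

**Lemma 4.1.** *In probability over the teacher, $\mathbb E_x\varphi(z(x))\to\int\varphi\,d\gamma_1$ for every continuous $\varphi$ of polynomial growth, and $\|\mathrm{he}_p(z)-\Phi_p\|\to0$ for every $p\ge1$.*

The lower bounds then reduce to estimates of $\rho_L(p)=\sup_{f\in\mathcal B_L}\langle f,\Phi_p\rangle$. Put $\delta=r^2/\sqrt d$.

**Proposition 4.2.** *For fixed $p\ge1$ and $L\ge2$, whp over the teacher:*

*(a) $\rho_2(p)=O(d^{-p\beta/2})$.*

*(b) $\rho_L(p)=\tilde O(d^{-(k-1)/2}r^{-1/2})$.*

*(c) If $\varepsilon<1/4$, then $\rho_3(p)=\tilde O\big(d^{-(k-1)/2}(r^{-p/2}+\delta^{\theta_k})\big)$.*

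Part (b) compares the entropy of the network class with the number of teacher parameters. Such counting cannot give (c): for $p\ge2$, the networks that (c) excludes have more than enough entropy to store the teacher.

We instead restrict the network to planes on which the latent features serve as coordinates. Let $J(x)=[\nabla h_1(x),\dots,\nabla h_r(x)]$. For independent $\omega\sim\gamma_d$ and $t\sim\gamma_r$, set
$$
v=t-\tfrac1kJ(\omega)^\top\omega,\qquad X=X(\omega,t)=\omega+\tfrac1kJ(\omega)v .\tag{4.1}
$$
Let $Q_p=I_{2p}((B/\sqrt2)^{\otimes p})/\sqrt{p!}$, a polynomial on $\mathbb R^r$. Call a quantity *negligible* if it is $O(d^{-K})$ for every $K$, and call an event negligible if its probability is.

**Lemma 4.3 (Gaussian planes).** *Let $\varepsilon<1/4$. Whp over the teacher, there is an event in $(\omega,t)$ with negligible complement on which $\Phi_p(X)=Q_p(t)+\tilde O(\delta)$. The law of $X$ restricted to this event is at most $(1+\tilde O(\delta))\gamma_d$.*

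On such a plane, the input of a second-layer neuron is nearly an affine function plus a small sample of first-layer neurons. The sample carries too little information to detect how $B$ is oriented in most planes. The affine function has only $r+1$ parameters, which limits its effect on the correlation with $Q_p$ to $r^{-p/2}$. Appendix A.5 makes this precise.

## 5 Discussion and Limitations

Four ReLU layers attain the exponent predicted for the spectral method without being given $k$, $r$ or the Hermite basis. Further layers do not improve it. Three layers attain it for a linear readout, but for $\varepsilon<1/5$ they attain it for no nonlinear one.

The three-layer answer is incomplete: on $[\bar\alpha,1+\beta]$ we prove only the upper bound. For $k=2$ and $\varepsilon<1/5$, this window is $[3-4\varepsilon,3+\varepsilon]$. We conjecture that $\mathcal E_3$ is the limit there as well.

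For weight decay at depth three or more, we prove only the lower bounds. All our upper bounds concern global minimizers, and we make no claim that gradient descent finds them.

## Appendix A. Derivation of the Results

### A.1 Conventions and proof of Lemma 4.1

Constants may depend on $k,\varepsilon,\alpha,p,L,g$. By hypercontractivity, a polynomial of bounded degree in Gaussian variables is $\tilde O$ of its $L^2$ norm outside a negligible event. The variables that we truncate have polynomially bounded moments, so negligible events can be dropped from their expectations.

Whp the eigenvalues of $B$ satisfy
$$
\sum_ib_i^2=1+o(1),\qquad\max_i|b_i|\le3r^{-1/2},\qquad\Big|\sum_ib_i\Big|\le r^{-1/2}\log d .
$$
We condition on such a $B$. The law of $(A_i)$ is invariant under rotations of the index $i$, so we may take $B$ diagonal. Then $z=2^{-1/2}\sum_ib_i(h_i^2-1)$.

Put $D=d^k$. In the orthonormal Hermite basis, $h_i=\sum_{|a|=k}\sqrt{\pi_a}\,G_{ia}\mathrm{he}_a$ with independent standard Gaussians $G_{ia}$. Here $\sum_a\pi_a=1$ and $\pi_a\le k!/D$, with equality for square-free $a$. The matrix $A$ whose rows are the flattened $A_i$ therefore has $\|A\|_{\rm op}\le C_0$, except with probability $e^{-cD}$.

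Let $\otimes_s$ denote contraction of $s$ indices. Lemma A.3 of Tabanelli et al. (2026) gives, for all $i,j$ and $1\le s<k$,
$$
\mathbb E\|A_i\otimes_sA_j\|_F^2=O(1/d),\qquad\mathbb E(\langle A_i,A_j\rangle-\mathbf 1_{i=j})^2=O(1/D).\tag{A.1}
$$
The operator $\mathcal L=\Delta-x\cdot\nabla$ acts as $-j$ on Hermite degree $j$. So if $F_j$ is the degree-$j$ Hermite component of a polynomial $F$, then
$$
\|F-F_j\|\le\|(\mathcal L+j)F\|.\tag{A.2}
$$

**Proof of Lemma 4.1.** Take independent inputs $x,x'$. Given them, the pairs $(h_i(x),h_i(x'))$ are i.i.d. centered Gaussian with kernel $K(x,x')=\sum_a\pi_a\mathrm{he}_a(x)\mathrm{he}_a(x')$. The variable $K(x,x)$ has mean $1$ and variance $O(1/d)$, because only multi-indices with overlapping supports contribute. Also $\mathbb EK(x,x')^2=\sum_a\pi_a^2\to0$.

By Lindeberg's theorem, $(z(x),z(x'))\to\mathcal N(0,I_2)$ in law, jointly over $(A,x,x')$. Hypercontractivity gives convergence of all moments. Hence each $\mathbb E_xz^j$ converges in $L^2$ over $A$ to the Gaussian moment. This proves the first claim.

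By the product formula and (A.1), $h_i^2-1=I_{2k}(A_i\otimes A_i)/k!+e_i$, where the $e_i$ are i.i.d. and $\mathbb E\|e_i\|^2=O(1/d)$. Thus $Z:=\Phi_1$ satisfies
$$
\mathbb E\|z-Z\|^2\le\Big(\sum_ib_i^2+\big(\sum_ib_i\big)^2\Big)O(1/d)\to0 .
$$
So $Z$ lies in Hermite degree $2k$, with $\mathbb E_xZ^2\to1$ and $\mathbb E_xZ^4\to3$. By Nualart and Ortiz-Latorre (2008), these conditions imply $|\nabla Z|^2\to2k$ in $L^2$. Therefore
$$
(\mathcal L+2kp)\,\mathrm{he}_p(Z)=\mathrm{he}_p''(Z)\,(|\nabla Z|^2-2k)\to0\quad\text{in }L^2 .
$$
The degree-$2kp$ component of $\mathrm{he}_p(Z)$ is $\Phi_p$, and $\|\mathrm{he}_p(z)-\mathrm{he}_p(Z)\|\to0$ by hypercontractivity. Now apply (A.2). ∎

### A.2 Network constructions

Let $M$ be a large power of $\log d$. Let $\psi_j$ be the $C^1$ function that equals $t^j$ on $[-M,M]$ and is affine on either side. Taylor's formula writes $\psi_j$ as an affine function plus a signed mixture of $\sigma(\pm t-c)$, $0\le c\le M$, of total mass $O(M^{j-1})$. Hence
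$$
\|\psi_j(u)\|_{(L+1)}=\tilde O(1+\|u\|_{(L)}).\tag{A.3}
$$

**Lemma A.1.** *For fixed $L\ge2$ and $p\ge1$, whp there is an $f$ with $\|f-\mathrm{he}_p(z)\|=o(1)$ and $\|f\|_{(L)}=\tilde O(d^{(\alpha_L(p)-1)/2})$.*

**Proof.** Say that a polynomial *costs $R$ at depth $L$* if it is at negligible $L^2$ distance from a function with $\|f\|_{(L)}=\tilde O(R)$.

We use the following composition rule. Suppose that boundedly many polynomials of bounded degree and $L^2$ norm each cost $R\ge1$ at depth $L$. Then any polynomial in them with bounded degree and coefficients costs $R$ at depth $L+1$. By polarization it suffices to treat one power $q^j$. If $u$ approximates $q$, then
$$
\|\psi_j(u)-q^j\|\le\mathrm{Lip}(\psi_j)\|u-q\|+\|\psi_j(q)-q^j\|
$$
is negligible, and (A.3) bounds the norm.

Applied to linear forms, the rule shows that $I_j(S)$ costs the nuclear norm $\|S\|_*$ at depth 2. Expanding the first $j-1$ indices in the standard basis gives $\|S\|_*\le d^{(j-1)/2}\|S\|_F$. So $h_i$ costs $d^{(k-1)/2}$ at depth 2, and
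$$
\|T\|_*\le C\min\Big\{d^{k-1/2},\ d^{k-1}\sum_i|b_i|\Big\}=O(d^{\beta/2}).
$$

- At depth 2, $\Phi_p$ costs $\|T\|_*^p=O(d^{p\beta/2})$.
- At depth 3, $\mathrm{he}_p(\Phi_1)$ costs $d^{\beta/2}$ by the rule. Alternatively, $z^j$ is a combination of products $\mathrm{he}_2(h_{i_1})\cdots\mathrm{he}_2(h_{i_j})$ with total coefficient mass $O(r^{j/2})$. So $\mathrm{he}_p(z)$ also costs $d^{(k-1)/2}r^{p/2}$.
- In particular $z$ costs $d^{(k-1)/2}r^{1/2}$ at depth 3. By the rule, $\mathrm{he}_p(z)$ costs the same at depth 4 and beyond.

Lemma 4.1 completes the proof. ∎

**Lemma A.2.** *Whp over the inputs, every $y\in[-1,1]^n$ is interpolated by a function with $\|f\|_{(2)}=\tilde O(\sqrt{n/d})$.*

**Proof.** Whp $d/2\le|x_\mu|^2\le2d$ and $|x_\mu\cdot x_\nu|\le\sqrt d\log d$ for all $\mu\ne\nu$. Fix an integer $j>2\alpha$ and put
$$
c_\mu=y_\mu(d/|x_\mu|^2)^{j+1},\qquad f_0(x)=\sum_\mu c_\mu(x_\mu\cdot x/d)^{j+1}.
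$$
Then $f_0(x_\nu)=y_\nu+o(1)$ uniformly. Draw independent $w_1,\dots,w_j\sim\mathcal N(0,I_d/d)$ and set
$$
w_0=\frac1{\sqrt{nd}}\sum_\mu c_\mu x_\mu\prod_{a=1}^j(w_a\cdot x_\mu),\qquad\text{so that}\qquad f_0(x)=\sqrt{n/d}\;\mathbb E\prod_{a=0}^j(w_a\cdot x).
$$
The products $\prod_{a\ge1}(w_a\cdot x_\mu)$ have covariance matrix $((x_\mu\cdot x_\nu/d)^j)_{\mu,\nu}$, whose operator norm is $O(1)$. Hence $\mathbb E|w_0|^2=O(1)$ and
$$
\mathbb E(w_0\cdot x_\nu)^2\le\frac C{nd}\sum_\mu(x_\mu\cdot x_\nu)^2=\tilde O(1).
$$
Polarize the product into the powers $(\sum_a\pm w_a\cdot x)^{j+1}$, and replace each power by $\psi_{j+1}$. The values at the inputs change negligibly, and by (A.3) the new function has norm $\tilde O(\sqrt{n/d})$. Its residuals are at most $1/2$. Repeat on the residuals and sum the geometric series. ∎

### A.3 Proof of Proposition 4.2(a) and (b)

**Proof of (a).** The Hermite coefficient tensors of a neuron in $\mathcal B_2$ with unit direction $w$ are bounded multiples of tensor powers of $w$. So $\rho_2(p)\le C\sup_{|w|=1}|\langle T,w^{\otimes2k}\rangle|^p$.

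For fixed $w$, the variables $\langle A_i,w^{\otimes k}\rangle$ are i.i.d. Gaussian with variance at most $k!/D$. For any constant $C_1$, Bernstein's inequality gives
$$
|\langle T,w^{\otimes2k}\rangle|\le CD^{-1}\big(\sqrt d+d/\sqrt r\big)=O(d^{-\beta/2})
$$
with probability $1-e^{-C_1d}$. By polarization, the supremum of a form of degree $2k$ over the sphere is at most twice its maximum over a net of small constant mesh. A union bound over the net proves (a). ∎

The next lemma is used twice: once for $T$ and once for a random rotation of $B$.

**Lemma A.3.** *Let $V$ be a random vector with $|V|\le C$ and $|\mathbb EV|\le\tau$. Suppose that $\mathbb P(|F(V)-\mathbb EF(V)|>\tau\sqrt q)\le2e^{-q}$ for all 1-Lipschitz $F$ and all $q\ge1$. Then for a fixed symmetric tensor $S$ of order $p$ and any $q\ge1$, with probability at least $1-2e^{-q}$,*
$$
|\langle S,V^{\otimes p}\rangle|\le C'\|S\|_F\big[(\tau\sqrt q)^p+\tau^{\max\{p,2\}/2}\big].
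$$

**Proof.** The case $p=1$ is immediate. Let $p\ge2$ and $\|S\|_F=1$. If $V'$ is an independent copy of $V$, conditioning on $V'$ gives $\mathbb E\langle V,V'\rangle^{2j}=O(\tau^{2j})$. This expectation is the squared Frobenius norm of the second-moment matrix of $V^{\otimes j}$. That matrix thus has operator norm $O(\tau^j)$, and $\mathbb E\|S\otimes_jV^{\otimes j}\|_F^2=O(\tau^j)$.

For a large constant $K$, the set
$$
\mathcal G=\{v:\|S\otimes_jv^{\otimes j}\|_F\le K\tau^{j/2}\text{ for }0\le j\le p\}
$$
therefore has probability greater than $2/e$. Concentration with $q=1$ forces $\mathbb E\,\mathrm{dist}(V,\mathcal G)\le\tau$. So $\mathrm{dist}(V,\mathcal G)\le2\tau\sqrt q$ with probability at least $1-2e^{-q}$. Expanding $V^{\otimes p}$ around the nearest point of $\mathcal G$ gives the bound $K(\sqrt\tau+2\tau\sqrt q)^p$. ∎

**Lemma A.4.** *The ball $\mathcal B_L$ has $\eta$-nets in $L^2$ of log-cardinality $O(d/\eta^2)$. If $\mathcal S\subset\mathcal B_L$ is deterministic, $\log|\mathcal S|\le q$ and $d\le q\le d^{O(1)}$, then whp*
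$$
\max_{f\in\mathcal S}|\langle f,\Phi_p\rangle|=\tilde O\Big(\sqrt{\frac dq}\Big(\frac q{rD}\Big)^{p/2}+\frac1{\sqrt{rD}}\Big).
$$

**Proof.** The Gaussian width of $\mathcal B_1$ in $L^2(\gamma_d)$ is at most $\sqrt{d+1}$. By the Sudakov–Fernique inequality, each layer at most doubles it. Sudakov's minoration gives the nets.

Let $\bar A$ be the Frobenius projection of $A$ onto $\{\|A\|_{\rm op}\le C_0\}$, and let $V=\bar A^\top B\bar A/(\sqrt2\,k!)$. Then $V=T$ whp and $\|V\|_F=O(1)$. As a function of $G$, $V$ is $O((rD)^{-1/2})$-Lipschitz. Up to a negligible term, $\|\mathbb EV\|_F\le|\sum_ib_i|(\sum_a\pi_a^2)^{1/2}$. So Lemma A.3 applies with $\tau=\tilde O((rD)^{-1/2})$.

Take for $S$ the degree-$2kp$ Hermite tensor of a fixed function $F$, viewed as a symmetric $p$-tensor over $(\mathbb R^d)^{\otimes2k}$. On $\{V=T\}$, except with probability $2e^{-s}$,
$$
|\langle F,\Phi_p\rangle|=\tilde O\big(\|F\|\,[(s/rD)^{p/2}+(rD)^{-1/2}]\big).
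$$
Join each $f\in\mathcal S$ to $0$ by a chain through the nets at dyadic scales $\eta$ between $\sqrt{d/q}$ and $1$. At scale $\eta$ there are $\exp(O(d/\eta^2))$ links, each of norm $O(\eta)$. This includes the links from $\mathcal S$ to the finest net. Apply the last display to every link with $s=Cd/\eta^2$, and sum over the $O(\log d)$ scales. The term $\eta\,(d/(\eta^2rD))^{p/2}$ is largest at the finest scale. ∎

**Proof of (b).** Apply Lemma A.4 to an $\eta$-net with $\eta=\sqrt{d/(rD)}$ and $q=CrD$. Passing from the net to $\mathcal B_L$ adds at most $\eta\|\Phi_p\|=O(\eta)$. ∎

### A.4 Proof of Lemma 4.3

**Step 1: derivatives of the features.** Fix $|x|\le3\sqrt d$ and a unit vector $w$. The variable $\partial_w^2h_i(x)$ is Gaussian over the teacher, with variance at most $CD^{-1}\|H_{k-2}(x)\|_F^2=O(d^{-2})$. A union bound over a net of pairs $(x,w)$ of inverse-polynomial mesh gives, whp,
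$$
\|\nabla^2h_i(x)\|_{\rm op}=\tilde O(d^{-1/2})\qquad\text{for all }i\text{ and }|x|\le3\sqrt d.\tag{A.4}
$$
Since $k\ge2$, the function $\partial_wh_i$ has mean zero. The Poincaré inequality then gives
$$
\|\partial_wh_i\|=\tilde O(d^{-1/2})\qquad\text{for all }i\text{ and }|w|=1.\tag{A.5}
$$

For $a\in\{1,2\}$, the product formula writes $\langle\nabla^ah_i,\nabla^ah_j\rangle$ as $\frac{k!}{(k-a)!}\langle A_i,A_j\rangle$ plus multiples of $I_{2k-2s}(A_i\otimes_sA_j)$ with $a\le s<k$. The coefficient tensor of $\Delta h_i$ has $d^{k-2}$ entries, each of variance $O(d^{1-k})$. By (A.1) and hypercontractivity, whp over the teacher, the following estimates hold for all $i,j$ on a set $\Omega$ with negligible complement:
$$
\begin{gathered}
|\omega|\le2\sqrt d,\qquad h_i=\tilde O(1),\qquad\Delta h_i=\tilde O(d^{-1/2}),\\
\nabla h_i\cdot\nabla h_j=k\mathbf 1_{i=j}+\tilde O(d^{-1/2}),\qquad
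\langle\nabla^2h_i,\nabla^2h_j\rangle=k(k-1)\mathbf 1_{i=j}+\tilde O(d^{-1/2}).
\end{gathered}\tag{A.6}
$$
Let $E=\{\omega\in\Omega,\ |t|_\infty\le\log d\}$.

**Step 2: $t$ is the latent coordinate.** The identity $\mathcal Lh=-kh$ gives $J^\top\omega/k=h(\omega)+\Delta h(\omega)/k$. So on $E$ we have $|v|_\infty=\tilde O(1)$ and $|Jv|^2=k|v|^2+\tilde O(\delta)=\tilde O(r)$. Taylor's formula, with (A.4) and (A.6), yields
$$
h_i(X)=h_i(\omega)+v_i+\tilde O(r/\sqrt d)=t_i+\tilde O(r/\sqrt d).\tag{A.7}
$$

**Step 3: the law of $X$.** The change of variables $(\omega,t)\mapsto(\omega,v)$ has Jacobian one. For fixed $v$, the map $\omega\mapsto X$ has derivative $I+U$, where $U=\nabla^2(v\cdot h)(\omega)/k$. By (A.4), $\|U\|_{\rm op}=\tilde O(r/\sqrt d)$ on the ball of radius $2\sqrt d$, so the map is injective there. On $E$, (A.6) gives
$$
\log\det(I+U)=\operatorname{tr}U-\tfrac12\|U\|_F^2+O(\|U\|_{\rm op}\|U\|_F^2)=-\frac{k-1}{2k}|v|^2+\tilde O(\delta),
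$$
$$
\tfrac12(|X|^2-|\omega|^2)=v\cdot(t-v)+\frac{|v|^2}{2k}+\tilde O(\delta).
$$
Write $\gamma$ also for Gaussian densities. On the image of $E$, the pair $(X,v)$ restricted to $E$ has density
$$
\frac{\gamma_d(\omega)\gamma_r(t)}{\det(I+U)}=e^{\tilde O(\delta)}\gamma_d(X)\,\gamma_r(t-v)=e^{\tilde O(\delta)}\gamma_d(X)\,\gamma_r(h(X)-v),
$$
where the last step uses (A.7). Integrating over $v$ proves the claimed domination. It follows that the law of $X$ is within $\tilde O(\delta)$ of $\gamma_d$ in total variation.

**Step 4: the target on a plane.** Every derivative tensor of $Q_p$ has Frobenius norm $O(1)$ in $L^2(\gamma_r)$. By (A.7), $|h(X)-t|=\tilde O(\delta)$. Expanding around $t$ gives, outside a negligible event,
$$
Q_p(h(X))=Q_p(t)+\tilde O(\delta),\qquad\|\nabla^2Q_p(h(X))\|_F=\tilde O(1).
$$
By Step 3, the polynomial $\|\nabla^2Q_p(h(x))\|_F^2$ is $\tilde O(1)$ on a set of $\gamma_d$-measure $1-o(1)$. By the Paley–Zygmund inequality and hypercontractivity, its moments are $\tilde O(1)$.

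The polynomial $Q_p\circ h$ has degree-$2kp$ component $\Phi_p$. Since $Q_p$ has pure Hermite degree $2p$,
$$
(\mathcal L+2kp)(Q_p\circ h)=\langle\nabla^2Q_p(h),\,J^\top J-kI_r\rangle .
$$
By (A.2) and (A.6), $\|Q_p\circ h-\Phi_p\|=\tilde O(r/\sqrt d)$. The same bound holds pointwise off a negligible set, and Step 3 transfers it to $X$. ∎

### A.5 Proof of Proposition 4.2(c)

Fix a function $u'\in\mathcal B_2$ and a point $\omega$. For affine functions $\ell_1,\ell_2$ on $\mathbb R^r$ with $L^2(\gamma_r)$ norm at most $d$, consider
$$
\chi(t)=\sigma\big(u'(X(\omega,t))+\ell_1(t)\big)-\sigma\big(u'(X(\omega,t))+\ell_2(t)\big).\tag{A.8}
$$
Let $\Lambda$ be a large power of $\log d$. Call $\omega$ *good for $u'$* if every such $\chi$ satisfies
$$
|\mathbb E_t[\chi Q_p]|\le\Lambda r^{-p/2}\|\chi\|_{L^2(\gamma_r)}+d^{-k},\tag{A.9}
$$
and *bad* otherwise. Given $B$, this property depends on the teacher only through $J(\omega)$.

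**Lemma A.5.** *For fixed $u'$ and $\omega$, the probability over $A$ that $\omega$ is bad is at most $e^{-2r}$.*

**Proof.** The columns of $J(\omega)$ are i.i.d. centered Gaussian vectors. We may therefore replace $J$ by $JO$ for an independent uniform $O\in SO(r)$, and condition on $J$. By (4.1), this replaces $X(\omega,t)$ by $X(\omega,Ot)$. The class of affine functions is rotation invariant. So it is equivalent to keep the family (A.8) fixed and replace $B$ by $V=OBO^\top$ in $Q_p$.

The map $O\mapsto V$ is $O(r^{-1/2})$-Lipschitz, and $\|\mathbb EV\|_F=|\operatorname{tr}B|/\sqrt r$. A 1-Lipschitz function on $SO(r)$ deviates from its mean by more than $s$ with probability at most $2e^{-crs^2}$ (Meckes, 2019, Theorem 5.17). So Lemma A.3 applies with $\tau=\tilde O(1/r)$.

Take $q=r\log^2d$, and let $S$ be the degree-$2p$ Hermite tensor of $\chi$. This gives (A.9), without its last term, for any one $\chi$ with probability at least $1-2e^{-q}$. The pairs $(\ell_1,\ell_2)$ have a $d^{-k-1}$-net of size $\exp(O(r\log d))$. A union bound over this net finishes the proof. ∎

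**Lemma A.6.** *Let $\mathcal U\subset\mathcal B_2$ be finite and deterministic. Whp, for every $u'\in\mathcal U$, the bad points have $\gamma_d$-measure $O\big((d+\log|\mathcal U|)/(rd^{k-1})\big)$.*

**Proof.** Let $\Omega_0=\{d/2\le|\omega|^2\le2d,\ |\omega|_\infty\le\log d\}$, whose complement is negligible. Write $\nabla h_i(\omega)=\Gamma_\omega G_i$, and let $\Pi_\omega$ be the projection onto the row space of $\Gamma_\omega$. Then $J(\omega)$ depends only on $(\Pi_\omega G_i)_{i\le r}$.

We first bound the average of $\Pi_\omega$. For $|w|=1$, keeping only square-free multi-indices gives
$$
\frac D{k!}\,|\Gamma_\omega^\top w|^2\ge\sum_aw_a^2\,e_{k-1}^{(a)}+\sum_{a\ne b}w_aw_b\,\omega_a\omega_b\,e_{k-2}^{(a,b)}.
$$
Here $e_j$ is the elementary symmetric polynomial in $\omega_1^2,\dots,\omega_d^2$, and superscripts list omitted coordinates. On $\Omega_0$ the first sum is at least $cd^{k-1}$. Since $e_{k-2}^{(a,b)}=e_{k-2}+\tilde O(d^{k-3})$, the second sum equals $e_{k-2}(w\cdot\omega)^2+\tilde O(d^{k-2})$. Hence $\Gamma_\omega\Gamma_\omega^\top\succeq(c/d)I$, and so $\Pi_\omega\preceq Cd\,\Gamma_\omega^\top\Gamma_\omega$. As $\mathbb E_\omega\Gamma_\omega^\top\Gamma_\omega=k\operatorname{diag}(\pi_a)$, there is $N=c'd^{k-1}$ with
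$$
N\,\mathbb E_\omega[\mathbf 1_{\Omega_0}\Pi_\omega]\preceq\tfrac12I .
$$

We now use the geometric Brascamp–Lieb inequality (Bennett et al., 2008) in Gaussian form. If orthogonal projections $\Pi_j$ and weights $c_j>0$ satisfy $\sum_jc_j\Pi_j\preceq I$, then for standard Gaussian $G$ and nonnegative $F_j$,
$$
\mathbb E\prod_jF_j(\Pi_jG)^{c_j}\le\prod_j\big(\mathbb EF_j(\Pi_jG)\big)^{c_j}.
$$
(The usual statement has $\sum_jc_j\Pi_j=I$. Our version follows by adding rank-one projections with $F_j=1$.)

Draw i.i.d. points $\omega_1,\dots,\omega_s\sim\gamma_d$, and keep those in $\Omega_0$. Take $c_j=N/s$ and $F_j=\exp(r\mathbf 1\{\omega_j\text{ bad}\})$. Almost surely the hypothesis holds for large $s$. Let $\mathfrak b(u')$ be the measure of the bad points in $\Omega_0$. Letting $s\to\infty$, Fatou's lemma and Lemma A.5 give
$$
\mathbb E_A\exp(Nr\,\mathfrak b(u'))\le(1+e^{-r})^N\le2 .
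$$
Markov's inequality and a union bound over $\mathcal U$ conclude. ∎

**Proof of (c).** It suffices to bound $|\langle\sigma(u),\Phi_p\rangle|$ for a finite network $u\in\mathcal B_2$. Round its first-layer weights to a fixed $d^{-k}$-net of the unit ball of $\mathbb R^{d+1}$. This changes $u$ by at most $d^{-k}$ in $L^2$. We may thus assume that $u$ is the mean of a random signed neuron from a fixed dictionary of log-cardinality $\tilde O(d)$. The teacher events below do not depend on $u$.

*Step 1: a large sample of neurons.* Let $u_m$ be the average of $m=d^{k-1}$ independent copies of the random neuron. The possible functions $\sigma(u_m)$ form a deterministic subset of $\mathcal B_3$ of log-cardinality $\tilde O(D)$. By Lemma A.4, all of them satisfy
$$
|\langle\sigma(u_m),\Phi_p\rangle|=\tilde O\big(m^{-1/2}(r^{-p/2}+\delta)\big).\tag{A.10}
$$
Put $F=\sigma(u)-\sigma(u_m)$. From now on, expectations also average over the sampled neurons. Symmetrization and Khintchine's inequality give $(\mathbb E|F(x)|^q)^{1/q}\le Cq/\sqrt m$ for all $q\ge2$. So $F=\tilde O(m^{-1/2})$ outside a negligible event, and Lemma 4.3 yields
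$$
\mathbb E\langle F,\Phi_p\rangle=\mathbb E[F(X)Q_p(t)]+\tilde O(m^{-1/2}\delta).\tag{A.11}
$$

*Step 2: linearization on the planes.* For a two-layer network $\phi$, define
$$
\ell[\phi]=\phi(\omega)+\nabla\phi(\omega)\cdot(X-\omega),\qquad\mathcal R\phi=\phi(X)-\ell[\phi].
$$
Both are linear in $\phi$, and $\ell[\phi]$ is affine in $t$.

Consider one neuron $\phi=\sigma(w\cdot x+c)$. By homogeneity it is enough to treat $|w|=1$ and arbitrary $c$. By (A.5), outside a negligible event,
$$
Y:=w\cdot(X-\omega)=\frac1k\sum_iv_i\,\partial_wh_i(\omega)=\tilde O(r/\sqrt d).
$$
We have $|\mathcal R\phi|\le|Y|\,\mathbf 1\{|w\cdot\omega+c|\le|Y|\}$, and $w\cdot\omega$ has a bounded density. Therefore, for every neuron in the dictionary,
$$
\mathbb E|\mathcal R\phi|=\tilde O(r^2/d),\qquad\mathbb E|\mathcal R\phi|^2=\tilde O(r^3/d^{3/2}).\tag{A.12}
$$

*Step 3: a small sample of neurons.* We choose $u'$ so that
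$$
\mathbb E|\mathcal R(u-u')|+\mathbb E|\mathcal R(u_m-u')|=\tilde O(m^{-1/2}\delta^{\theta_k}),\qquad
\gamma_d\{\omega\text{ bad for }u'\}=\tilde O(\delta^{2\theta_k}).\tag{A.13}
$$

If $k=2$, take $u'=0$. The first bound follows from (A.12), since $r^2/d=m^{-1/2}\delta$. The second follows from Lemma A.5 and Markov's inequality.

If $k\ge3$, let $u'$ be the average of $m'=\lceil r\sqrt\delta\,d^{k-2}\rceil\le m$ further copies of the random neuron. Given $(\omega,t)$, both $\mathcal Ru'$ and $\mathcal Ru_m$ are empirical means with expectation $\mathcal Ru$. By (A.12), their mean squared errors are
$$
\tilde O\big(r^3d^{-3/2}/m'\big)=\tilde O(\sqrt\delta/m).
$$
The possible $u'$ form a deterministic set of log-cardinality $\tilde O(m'd)$. So Lemma A.6 bounds the bad measure by $\tilde O(\sqrt\delta)$. This proves (A.13).

*Step 4: conclusion.* Define $\chi$ by (A.8) with $\ell_1=\ell[u-u']$ and $\ell_2=\ell[u_m-u']$. For $\omega\in\Omega$, these affine functions have norm $O(\sqrt d)$, so they are admissible. Since $\sigma$ is 1-Lipschitz,
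$$
|F(X)-\chi|\le|\mathcal R(u-u')|+|\mathcal R(u_m-u')|,\qquad|\chi|\le|\ell[u-u_m]|.
$$
Outside a negligible event $Q_p(t)=\tilde O(1)$. By (A.13), replacing $F(X)$ by $\chi$ in (A.11) thus costs $\tilde O(m^{-1/2}\delta^{\theta_k})$.

For a single neuron $\mathbb E\,\ell[\phi]^2=O(1)$, so $\mathbb E\chi^2=O(1/m)$. Use (A.9) at the good points of $\Omega$, and Cauchy–Schwarz with (A.13) at all other points. This gives
$$
|\mathbb E[\chi Q_p]|=\tilde O\big(m^{-1/2}(r^{-p/2}+\delta^{\theta_k})\big).
$$
Together with (A.10) and (A.11), this proves (c). ∎

### A.6 Proof of Theorems 3.1 and 3.2

**Lower bounds.** Whp $\max_\mu|y_\mu|=\tilde O(1)$. Comparing $\hat f_\lambda$ with the interpolant of Lemma A.2 gives $\|\hat f_\lambda\|_{(L)}=\tilde O(\sqrt{n/d})$, for all $\lambda$ and all minimizers. Suppose that $\alpha_L(p)>\alpha$, and that $\alpha<\bar\alpha$ if $L=3$. Then Proposition 4.2 gives
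$$
|\langle\hat f_\lambda,\Phi_p\rangle|\le\tilde O(d^{(\alpha-1)/2})\,\rho_L(p)\to0 .
$$
For $L=3$ we use part (b) when $\alpha<k+\varepsilon$. Otherwise $k+\varepsilon\le\alpha<k+\theta_k(1-4\varepsilon)$, so $\varepsilon<1/4$ and part (c) applies, with $\delta^{\theta_k}\le d^{-\theta_k(1-4\varepsilon)/2}$.

The $\Phi_p$ are orthogonal. By Lemma 4.1, $\|\Phi_p\|\to1$ and $\langle f^\star,\Phi_p\rangle\to\nu_p$. Apply Bessel's inequality to $f^\star-\hat f_\lambda$ over a finite set of such $p$, and then let the set grow. This gives (3.1).

**Upper bound.** Let $\mathcal P$ be a finite set of indices $p\ge1$ with $\alpha_L(p)<\alpha$. Lemma A.1 gives a function $f_0$, depending only on the teacher, with
$$
\Big\|f_0-\nu_0-\sum_{p\in\mathcal P}\nu_p\mathrm{he}_p(z)\Big\|\to0,\qquad\lambda_n\|f_0\|_{(L)}\to0 .
$$
By Lemma 4.1 and the law of large numbers, the objective (2.1) at $f_0$ tends to $e_{\mathcal P}=\sum_{p\ge1,\,p\notin\mathcal P}\nu_p^2$. So $\hat f_{\lambda_n}$ has training error at most $e_{\mathcal P}+o(1)$, and whp its norm is at most $R=C/\lambda_n$.

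We apply Theorem 1 of Srebro et al. (2010) to the squared loss. Suppose that the loss is at most $b$ on a class whose worst-case Rademacher complexity is $\mathfrak R$. Then with probability at least $1-1/n$, uniformly over the class,
$$
\sqrt{\text{test error}}\le\sqrt{\text{training error}}+C\Big(\mathfrak R\log^{3/2}n+\sqrt{b\log n/n}\Big).
$$
Condition the input law on $|x|\le2\sqrt d$ and $|f^\star(x)|\le\log^Cd$, which removes a negligible event. For the class $R\mathcal B_L$, the contraction inequality gives $\mathfrak R=O(R\sqrt{d/n})=O(\log^{-2}n)$. We may take $b=O(R^2d)=O(n/\log^4n)$. Both error terms vanish, so $\|\hat f_{\lambda_n}-f^\star\|^2\le e_{\mathcal P}+o(1)$. Letting $\mathcal P$ grow proves Theorem 3.1(a). ∎
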